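\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Hidden Eigenvalues of Spherical Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The full spectrum distinguishes the spherical (fixed trace) ensemble $S_\beta(N,\sqrt N)$ from the Gaussian ensemble $G_\beta(N,N)$. We hide $k$ eigenvalues, chosen at random, and study the total variation distance between the two laws of the remaining $N-k$. In the orthogonal case the distance tends to $0$ if and only if $k\to\infty$. In the unitary case it tends to $1$ for each fixed $k$, and to $0$ if $k\ge N^\kappa$ for some $\kappa>0$. In the symplectic case it tends to $1$ if $k\le N^\kappa$ with $\kappa<3-2\sqrt2$, and stays bounded away from $1$ if $k\ge N^\kappa$ with $\kappa>3-2\sqrt2$. For $2<\beta\le 9/2$ the critical exponent of this last transition is $(\sqrt{\beta/2}-1)^2$.
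\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Rosenzweig \cite{Ro} proposed the uniform measure on a Frobenius sphere of self-adjoint matrices as a microcanonical version of the Gaussian ensembles. These fixed trace ensembles are the \emph{spherical ensembles} of Kopp and Miller \cite{KM}, who derive their joint eigenvalue law, a semicircle law, and the one-point density in the unitary case (see also \cite{DC}). They leave the higher marginals $\rho^{(m)}$ aside as too hard to compute, and they report that the spherical and Gaussian spacing histograms look alike.

Mehta \cite[Chapter 27]{Me} asked whether the two kinds of ensemble have the same local statistics. G\"otze and Gordin \cite{GG} proved this in the bulk for $\beta=2$, and Liu and Zhou \cite{LZ} proved it at the origin and at the edge for $\beta=1,2,4$. Akemann, Cicuta, Molinari and Vernizzi \cite{ACMV} found that the global two-point fluctuations differ. All of these results concern correlation functions of fixed order.

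We look at the marginals from the other end. Someone who sees all $N$ eigenvalues recognizes the sphere by summing their squares. \emph{How many eigenvalues must be hidden before the sphere can no longer be recognized?} For the coordinates of a point on a sphere, the theorem of Diaconis and Freedman \cite{DF} says that all but $o(N)$ of them must be hidden to make the rest look Gaussian. For eigenvalues two effects compete. The sum of squares in the Gaussian ensemble fluctuates only by $O(1)$, so a few hidden terms might mask it. On the other hand the spectrum is rigid, so the visible eigenvalues might reveal where the hidden ones are. We show that the outcome depends on the symmetry class.

Incomplete spectra have mostly been studied through the statistics of the thinned process \cite{BP,La}. Number rigidity \cite{CN} recovers the number of points missing from a known window, whereas here the locations are unknown. Closer in spirit are the phase transitions of Peres and Sly \cite{PS}, for detecting a deleted point of a perturbed lattice, and of Garban and Sep\'ulveda \cite{GS}, for reconstructing a free field from its fractional part. We know of no earlier result on the thresholds below.

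\subsection{Definitions}

Let $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. Listed in uniformly random order, the eigenvalues of the \textbf{Gaussian ensemble} $G_\beta(N,N)$ have density proportional to $|\Delta(\lambda)|^\beta e^{-\beta N|\lambda|^2/4}$ on $\R^N$. Those of the \textbf{spherical ensemble} $S_\beta(N,\sqrt t)$ have density proportional to $|\Delta(\lambda)|^\beta$ on the sphere $|\lambda|^2=t$. The orthogonal, unitary and symplectic cases (SOE, SUE, SSE) are $\beta=1,2,4$, and we use the same formulas for every real $\beta\ge1$.

\begin{defn}
For $1\le k<N$, the \textbf{visible} and \textbf{hidden} eigenvalues are
\[
X=(\lambda_1,\dots,\lambda_{N-k}),\qquad Y=(\lambda_{N-k+1},\dots,\lambda_N).
\]
Put $T=|\lambda|^2$. Let $\Ga$ and $\Sp_t$ be the laws of $X$ in $G_\beta(N,N)$ and in $S_\beta(N,\sqrt t)$, and set
\[
d_\beta(N,k)\ :=\ \|\Sp_N-\Ga\|\ =\ \sup_A|\Sp_N(A)-\Ga(A)|.
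\]
\end{defn}

Thus $\Sp_N$ is the marginal $\rho^{(N-k)}$ of \cite{KM}. Some test separates the ensembles with vanishing error exactly when $d_\beta\to1$, and no test beats guessing exactly when $d_\beta\to0$.

\subsection{Results}

Throughout, $\beta$ and $\kappa$ are fixed, $k=k(N)$, and $N\to\infty$. For $\beta\ge2$ let
\begin{equation}
a(\beta)\ :=\ \big(\sqrt{\beta/2}-1\big)^2.
\end{equation}

\begin{thm}\label{thm:detect}
Suppose that $2<\beta\le9/2$ and $k\le N^\kappa$ with $\kappa<a(\beta)$, or that $\beta=2$ and $k$ is fixed. Then there are functions $\hat T_N$ such that $\hat T_N(X)-T\to0$ in probability in the Gaussian ensemble, and $d_\beta(N,k)\to1$.
\end{thm}

The exponent cannot be improved.

\begin{thm}\label{thm:overlap}
Suppose that $2\le\beta<8$ and $k\ge N^\kappa$ with $\kappa>a(\beta)$, or that $1\le\beta<2$ and $k\to\infty$. Then $\limsup d_\beta(N,k)<1$.
\end{thm}

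For $\beta\le2$ the two laws in fact merge.

\begin{thm}\label{thm:merge}
If $1\le\beta<2$, then $d_\beta(N,k)\to0$ if and only if $k\to\infty$. If $\beta=2$ and $k\ge N^\kappa$ with $\kappa>0$, then $d_2(N,k)\to0$.
\end{thm}

For example, hiding $\log\log N$ eigenvalues makes the SOE indistinguishable from the GOE. The SSE can still be recognized almost perfectly after $N^{0.17}$ eigenvalues are hidden, but not after $N^{0.18}$, since $a(4)=3-2\sqrt2=0.1715\ldots$.

Here is a heuristic for the exponent. The normalized characteristic polynomial has maximum about $N^{\sqrt{2/\beta}}$ \cite{BLZ}. Its smallest amplitude near $N^\kappa$ random sites is about $N^{-\sqrt{2\kappa/\beta}}$. Deleting an eigenvalue multiplies the nearby amplitude by $N$. So every hole stands out when $1-\sqrt{2\kappa/\beta}>\sqrt{2/\beta}$, that is, when $\kappa<a(\beta)$.

The main external input is the local law of Bourgade, Mody and Pain \cite{BMP}. Lemma \ref{lem:laplace} follows Johansson's method \cite{Jo}; for a version in the bulk see \cite[Theorem B.1]{BLZ}. We also use two ideas from the theory of Gaussian multiplicative chaos: the truncated second moment \cite{Be,LOS} and randomized shifts \cite{Sh}.

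We collect estimates in \S\ref{sec:prelim}. Theorem \ref{thm:detect} is proved in \S\ref{sec:detect} by Lagrange interpolation, Theorem \ref{thm:overlap} in \S\ref{sec:overlap} by resampling a few hidden eigenvalues, and Theorem \ref{thm:merge} in \S\ref{sec:merge} by a Liouville argument in Gaussian space. We list what remains open in \S\ref{sec:open}.

\section{Preliminary Lemmas}\label{sec:prelim}

For $n=N+O(1)$, let $\PP_n$ be the law on $\R^n$ with density
\[
p_n(\lambda)=Z_n^{-1}|\Delta(\lambda)|^\beta e^{-\beta N|\lambda|^2/4}.
\]
Note that the weight contains $N$ and not $n$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and call a quantity \emph{negligible} if it is $O(N^{-D})$ for every $D$.

Under $\PP_N$, the variable $T$ has a Gamma law with mean $N+O(1)$ and variance $4/\beta+o(1)$. Its density is unimodal, bounded, and bounded below on $[N-1,N+1]$. Given $T=t$, the vector $X$ has law $\Sp_t$, which is a dilate of $\Sp_N$. Let $\omega_N(h)$ be the total variation distance between $(X,T+h)$ and $(X,T)$ under $\PP_N$.

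\begin{lem}\label{lem:reduce}
{\rm(a)} If $\hat T_N(X)-T\to0$ in $\PP_N$-probability, then $d_\beta(N,k)\to1$.

{\rm(b)} Suppose $\omega_N(h_N)\to0$ whenever $h_N\to0$. Then for each $\eps>0$ there is $h>0$ such that $\|\Sp_t-\Sp_N\|\le\eps$ for $|t-N|\le h$ and all large $N$.
\end{lem}

\begin{proof}
(a) Choose $\eps_N\to0$ with $\PP_N(|\hat T_N-T|>\eps_N)\to0$. There are $t_N\in[N,N+1]$ such that $A_N=\{|\hat T_N-t_N|\le\eps_N\}$ has $\Sp_{t_N}(A_N)\to1$. Since $T$ has bounded density, $\Ga(A_N)\to0$. The dilate of $\PP_N$ by $\sqrt{t_N/N}$ has density $\exp(O(1)(T-N)+O(1))$ with respect to $\PP_N$, and this is bounded in $L^2$. Hence $\sqrt{N/t_N}\,A_N$ has $\Sp_N$-measure tending to $1$ and $\Ga$-measure tending to $0$.

(b) By scaling, $\|\Sp_{te^u}-\Sp_t\|=D(u)$ does not depend on $t$, so $D$ is even and subadditive. Conditioning on $T$ gives
\[
\int_N^{N+1}D(\log(1+h/t))\,dt\ \le\ C(\omega_N(h)+h).
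\]
Choose $h_0$ so that the right side is at most $\eps$ for $0\le h\le h_0$ and large $N$. Averaging over $h$ shows that $D$ has mean $O(\eps)$ on $[0,u_0]$, where $u_0=h_0/2N$. For $0\le u\le u_0/2$, average $D(u)\le D(u+u')+D(u')$ over $u'\in[0,u_0/2]$ to get $D(u)=O(\eps)$.
\end{proof}

Let $\sigma$ be the semicircle law on $[-2,2]$, and $\varrho(y)=\sqrt{4-y^2}$. Let $g(z)=\int(z-t)^{-1}d\sigma(t)$, so that $g+1/g=z$, and let $R(z)=z-2g(z)=\sqrt{z^2-4}$. For a configuration $\lambda$ of any size put
\begin{gather*}
W_\lambda(z)=\sum_i\log|z-\lambda_i|,\qquad \phi(z)=\phi_\lambda(z)=W_\lambda(z)-N\int\log|z-t|\,d\sigma(t),\\
S(z)=\sum_i\frac1{z-\lambda_i},\qquad m(z)=S(z)-Ng(z).
\end{gather*}
We have $\int\log|y-t|\,d\sigma(t)=y^2/4-1/2$ on $[-2,2]$, and Mehta's integral \cite{Me} is
\[
Z_n=(2\pi)^{n/2}\Big(\frac2{\beta N}\Big)^{\frac n2+\frac{\beta n(n-1)}4}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.
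\]
Stirling's formula therefore gives
\begin{equation}\label{eq:insert}
\frac{Z_{n-1}Z_{n+1}}{Z_n^2}\to1,\qquad \frac{p_{n+1}(x,y)}{p_n(x)}\asymp N^{-\beta/2}e^{\beta\phi_x(y)}\quad(|y|\le2).
\end{equation}

Write $f[z,w]=(f(z)-f(w))/(z-w)$. Let $\tilde\E$ denote expectation under $\PP_N$ tilted by $\exp\sum_pc_p\phi(z_p)$, with $c_p$ real. Integration by parts against the vector field $\sum_i(z-\lambda_i)^{-1}\partial_i$ gives the loop equation
\begin{equation}\label{eq:loop}
NR(z)\,\tilde\E m(z)=\tilde\E\Big[m(z)^2+\Big(1-\frac2\beta\Big)S'(z)+\frac1\beta\sum_pc_p\big(S[z,z_p]+S[z,\bar z_p]\big)\Big].
\end{equation}
The local law we use is that, under $\PP_N$,
\begin{equation}\label{eq:local}
\|m(z)\|_q\ \le\ \frac{C\sqrt q}{\Im z\,(1+\Im z)}\qquad(q\ge1,\ \Im z>0,\ |\Re z|\le2+\Im z).
\end{equation}
For $\Im z$ below a constant $\tilde\eta$, this is \cite[Theorem 1.1 and Remark 1.3]{BMP}. For $\Im z\ge\tilde\eta$, Gaussian concentration \cite[\S4.4]{AGZ} gives the bound for $m-\E m$. The untilted equation \eqref{eq:loop} then reads $(NR-\E m)\E m=O(N(\Im z)^{-2})$, and $\E m=o(N)$ by the semicircle law, so $\E m=O((\Im z)^{-2})$. Since $\PP_n$ is the dilate of $G_\beta(n,n)$ by $\sqrt{n/N}$, the bound \eqref{eq:local} also holds under $\PP_n$ when $\Im z\le1$ and $\varrho(\Re z)\ge N^{-1/4}/2$.

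Next we describe the limit of $\phi$. Let $\xi=(\xi_j)_{j\ge1}$ be independent standard normals, and put
\[
\alpha=\sqrt{\beta/2},\qquad V(\zeta)=(\zeta^j/\sqrt j)_{j\ge1},\qquad \phi^j_\xi=\bar\phi^j-\alpha^{-1}\xi\cdot\Re V(g),
\]
where $\bar\phi^j=(\frac1\beta-\frac12)\log|1-g^2|-j\log|g|$. This Gaussian field has covariance
\[
K(z,z')=-\tfrac1\beta\log\big|(1-g(z)g(z'))(1-g(z)\overline{g(z')})\big|.
\]
For a compact interval $I\subset(-2,2)$ and $z,z'\in I+i[0,1]$, the relation $g+1/g=z$ gives
\begin{equation}\label{eq:K}
\beta K(z,z')=-\log|z-\bar z'|+(\text{smooth}),\qquad W_y(z)=-\log|g(z)|-\beta K(z,y)\quad(y\in I).
\end{equation}
From now on $M=\exp((\log N)^{1/4})$. It is $N^{o(1)}$, but larger than every power of $\log N$.

\begin{lem}\label{lem:laplace}
Take a bounded number of bounded real $c_p$ and points $z_p$ with $0<\Im z_p\le1$. Let $\varrho_*=\min\varrho(\Re z_p)$ and $\eta_*=\min\Im z_p$. If $\varrho_*\ge N^{-1/4}$ and $N\varrho_*\eta_*\ge\sqrt M$, then, uniformly,
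\[
\log\E_n\exp\sum_pc_p\phi(z_p)=\sum_pc_p\bar\phi^{n-N}(z_p)+\frac12\sum_{p,p'}c_pc_{p'}K(z_p,z_{p'})+o(1).
\]
\end{lem}

\begin{proof}
First let $n=N$. Integrating \eqref{eq:local} along a vertical ray gives $\|\phi(z_p)\|_q\le C\sqrt q\log N$. So the density of the tilt has $L^2$ norm at most $e^{C\log^2N}$. Its $L^{q/(q-1)}$ norm is then bounded for $q=\log^2N$, and H\"older's inequality gives $\tilde\E|m(z)|^2\le C\log^2N/(\Im z)^2$. With Cauchy's formula for nearby points, this gives $\tilde\E|m[z,w]|\le C\log N/(\Im z\,|\Im w|)$.

Substitute $S=Ng+m$ in \eqref{eq:loop}, and use $g[z,w]/R(z)=-\partial_z\log(1-g(z)g(w))$. For $z$ on the vertical ray above some $z_p$, the terms containing $m$ contribute
\[
O\Big(\frac{\log^2N}{N\eta_*|R(z)|\Im z}\Big)
\]
to $\tilde\E m(z)$. Since $|R(z)|\ge\max(\varrho_*,\Im z)$, integration along the ray gives
\[
\tilde\E\phi(z_p)=\bar\phi^0(z_p)+\sum_{p'}c_{p'}K(z_p,z_{p'})+O(M^{-1/2}\log^3N).
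\]
The left side is the derivative in $c_p$ of the logarithm we want, so the formula follows.

For general $n$, dilate by $c=\sqrt{n/N}$. Because $\int\log|z-t|\,d\sigma(t)=\Re(g^2/2-\log g)$, our field equals the field of $G_\beta(n,n)$ at $z/c$ plus $-(n-N)\log|g(z)|+o(1)$. Replacing $z_p$ by $z_p/c$ changes $\bar\phi^0$ and $K$ by $O(1/N\varrho_*^2)=o(1)$.
\end{proof}

Fix a countable dense subset of $(-2,2)+i(0,1)$. A \emph{cylinder function} is a bounded Lipschitz function of the values of a field at finitely many of its points. By Lemma \ref{lem:laplace}, $\E_{N+j}\fF(\phi)\to\E\fF(\phi^j_\xi)$ for each cylinder function $\fF$. For $j=0$ this convergence is joint with that of $T-N$ to an affine function of $\xi_2$. Indeed, tilting by $e^{cT}$ is a dilation, and it shifts $\phi$ by $-(2c/\beta)\Re g^2+o(1)$.

\begin{lem}\label{lem:regular}
The following hold under $\PP_n$.

{\rm(a)} Let $\varrho(y)\ge N^{-1/4}$ and $u\asymp M/(N\varrho(y))$, and put
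\[
\Omega(y)=\sup_{|y'-y|\le1/N}\big(\phi(y')-\phi(y+iu)\big)_+.
\]
Then $\E e^{q\Omega(y)}=N^{o(1)}$ for each fixed $q$, uniformly in $y$.

{\rm(b)} Let $J$ be an interval inside a fixed compact subset of $(-2,2)$, with $N|J|\ge2$. The number $\#J$ of points in $J$ satisfies $\|\#J-N\sigma(J)\|_q\le C\sqrt q\,(N|J|)^{2/3}$ for all $q\ge1$.
\end{lem}

\begin{proof}
(a) Let $u_0=1/(N\varrho(y))$. Moving from $y'$ to $y'+iu_0$ increases $W_\lambda$, and $|\Im g|\le C\varrho(y)$ on the way, so $\phi(y')\le\phi(y'+iu_0)+C$. Now integrate \eqref{eq:local} horizontally to $y+iu_0$ and vertically to $y+iu$. This gives $\|\Omega(y)\|_q\le C\sqrt q\log M$, and $\log^2M=o(\log N)$.

(b) Let $u=\sqrt{|J|/N}$. The Poisson integral of $1_J$ at height $u$ differs from $1_J(t)$ by at most $C\sum_{e\in\partial J}\int_u^{2|J|}u\,((t-e)^2+w^2)^{-1}dw$. Hence
\[
|\#J-N\sigma(J)|\le\int_J|m(y+iu)|\,dy+C\sum_{e\in\partial J}\int_u^{2|J|}\frac uw\big(N+|m(e+iw)|\big)\,dw,
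\]
and \eqref{eq:local} applies.
\end{proof}

By (a), the event $e^{\Omega(y)}>N^\eps$ has negligible probability. So a factor $e^{q\Omega(y)}$ costs only a factor $N^{o(1)}$ and a negligible error in the expectation of any nonnegative variable whose second moment is polynomially bounded.

\section{Proof of Theorem \ref{thm:detect}}\label{sec:detect}

By Lemma \ref{lem:reduce}(a) it suffices to construct $\hat T_N$.

\subsection*{The case $2<\beta\le9/2$}
Put $s=\sqrt{2\beta}\in(2,3]$, $\tau=\beta-s=s(s-2)/2$, and $\mathcal J=\{y:\varrho(y)\ge N^{-1/4}\}$. We first show that
\begin{equation}\label{eq:critical}
\E_n\sup_{|y'-y|\le1/N}e^{s\phi(y')}\ \le\ N^{1+o(1)}\qquad\text{uniformly for }y\in\mathcal J.
\end{equation}
At $z=y+iM/(N\varrho)$, where $\varrho=\varrho(y)$, we have $|1-g^2|\asymp\varrho$ and $1-|g|^2\asymp\Im z/\varrho$. Thus $\beta K(z,z)\le\log(N\varrho)$, and Lemma \ref{lem:laplace} gives $\E_ne^{s\phi(z)}\le CN\varrho^{1+2/s-s/2}$. The exponent of $\varrho$ is positive for $s\le3$, so \eqref{eq:critical} follows from Lemma \ref{lem:regular}(a).

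Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Then $\lambda'=(X,Y')$ also has law $\PP_N$; put $T'=|\lambda'|^2$. Write $y_i$ and $y_i'$ for the entries of $Y$ and $Y'$, and expand in partial fractions:
\[
\prod_{i=1}^k\frac{z-y_i'}{z-y_i}=1+\sum_{i=1}^k\frac{w_i}{z-y_i},\qquad |w_i|=\exp\big(\phi_{\lambda'}(y_i)-\phi_{\lambda\setminus y_i}(y_i)\big).
\]
Comparing the coefficients of $z^{-2}$ in the logarithms gives
\begin{equation}\label{eq:lagrange}
T-T'=2\sum_iw_iy_i-\Big(\sum_iw_i\Big)^2.
\end{equation}

By \cite[Corollary 1.5]{BMP}, with probability $1-o(1)$ the $j$th smallest eigenvalue is within $CN^{-2/3}\hat\jmath^{-1/3}\log N$ of the $j/N$ quantile of $\sigma$, for all $j$ with $\hat\jmath=\min(j,N+1-j)\ge\log^2N$. So only $O(N^{1/4})$ eigenvalues lie outside $\mathcal J$. As $\kappa<1/4$, all $y_i$ lie in $\mathcal J$ with probability $1-o(1)$.

The condition $s\le3$ is equivalent to $\tau\le s/(s-1)$. On the event above, H\"older's inequality and the monotonicity of $\ell^p$ norms therefore give
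\[
\sum_i|w_i|\le A^{1/s}B^{1/\tau},\qquad A=\sum_{y_i\in\mathcal J}e^{s\phi_{\lambda'}(y_i)},\qquad B=\sum_{y_i\in\mathcal J}e^{-\tau\phi_{\lambda\setminus y_i}(y_i)}.
\]
Cover $\mathcal J$ by $O(N)$ intervals of length $1/N$. The one centred at $y$ contains at most $C|S(y+i/N)|/N$ points of $\lambda$. By \eqref{eq:local} with $q=\log N$, with probability $1-o(1)$ none contains more than $\log N$. Applying \eqref{eq:critical} to $\lambda'$ now gives $A\le N^{2+o(1)}$ with probability $1-o(1)$. By \eqref{eq:insert} and \eqref{eq:critical},
\[
\E B\ \le\ CkN^{-\beta/2}\int_{\mathcal J}\E_{N-1}e^{(\beta-\tau)\phi(y)}dy\ \le\ N^{\kappa+1-\beta/2+o(1)}.
\]
Since
\[
\frac2s+\frac{\kappa+1-\beta/2}{\tau}=\frac{\kappa-a(\beta)}{\tau}<0,
\]
we get $\sum|w_i|\to0$ in probability. By \eqref{eq:lagrange}, $T-T'\to0$ in probability. Take $\hat T_N$ to be a conditional median of $T$ given $X$; then $\PP_N(|T-\hat T_N|>\eps)\le2\PP(|T-T'|>\eps)\to0$.

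\subsection*{The case $\beta=2$ with $k$ fixed}
Given the unordered spectrum, $Y$ is a uniform sample from it. So $(\phi_X,Y)$ converges in law to $(\psi,Y)$, where now $Y$ has law $\sigma^k$, is independent of $\xi$, and $\psi=\phi^0_\xi-W_Y$.

For integers $t$, let $\phi_t(y)=\phi^0_\xi(y+ie^{-t})$. On a compact interval $I\subset(-2,2)$ this has bounded mean and variance $t/2+O(1)$. Its oscillation over an interval of length $e^{-t}$ has uniformly Gaussian tails. A union bound and Borel--Cantelli give $\sup_I\phi_t\le t+O(\sqrt t)$ almost surely. For each fixed $y$ we have $\limsup\phi_t(y)/\sqrt t=\infty$ almost surely, because the variables $\phi_t(y)/\sqrt t$ decorrelate along a sparse sequence of $t$.

Now $-W_Y(y+ie^{-t})$ is $t+O(1)$ at the points of $Y$ and $O(1)$ at each other $y$. So almost surely the points of $Y$ are exactly the $y\in(-2,2)$ with
\[
\limsup_{t\to\infty}\big(\psi(y+ie^{-t})-t\big)/\sqrt t=\infty.
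\]
Thus $|Y|^2$ is a measurable function of $\psi$, and hence a limit in probability of cylinder functions of $\psi$. A diagonal choice gives cylinder functions $\fF_N$ with $\fF_N(\phi_X)-|Y|^2\to0$ in $\PP_N$-probability. Take $\hat T_N=|X|^2+\fF_N(\phi_X)$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:overlap}}\label{sec:overlap}

We verify the hypothesis of Lemma \ref{lem:reduce}(b). Very small shifts of $T$ are produced by moving all the hidden eigenvalues slightly.

\begin{lem}\label{lem:micro}
If $\beta\ge1$ and $k\to\infty$, then $\omega_N(h)\le CN|h|k^{-1/5}+o(1)$, uniformly in $h$.
\end{lem}

\begin{proof}
We begin with a repulsion estimate. Let $q(u)=\min(1,|Nu|^{1/2})$ and $f(u)=q(u)/u$. Integration by parts gives
\[
\E_N\sum_{i\ne j}\big(f'(\lambda_i-\lambda_j)+f(\lambda_i-\lambda_j)\,\partial_i\log p_N\big)=0.
\]
The Gaussian weight contributes $-\frac{\beta N}2\sum_{i<j}q(\lambda_i-\lambda_j)\ge-\beta N^3/4$. A triple of points with consecutive distances $u,w$ contributes
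\[
\beta\,\frac{(u+w)q(u+w)-uq(u)-wq(w)}{uw(u+w)}\ \ge\ 0.
\]
A pair at distance $u$ contributes $2(f'(u)+\beta f(u)/u)\ge N^2(Nu)^{-3/2}1_{u<1/N}$, since $\beta\ge1$. Hence $D=\min_{j<N}N|\lambda_N-\lambda_j|$ satisfies $\E_ND^{-3/2}\le C$.

Fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$, and let $\mathsf s_i=\chi'(\lambda_i)+\chi(\lambda_i)\partial_i\log p_N$. From $|\frac1u-\Re\frac1{u+i/N}|=\frac1{N|u|}|\Im\frac1{u+i/N}|$ we get
\[
|\mathsf s_N|\le CN\,1_{[0,1]}(\lambda_N)\,(1+D^{-1})\big(1+|S(\lambda_N+i/N)|/N\big).
\]
On an interval $J$ of length $1/N$, the function $|S(\cdot+i/N)|/N$ varies by a bounded factor, because $|S'(z)|\le|\Im S(z)|/\Im z$. It also dominates a constant multiple of $\#J$. Summing over such intervals and using \eqref{eq:local}, we see that $1_{[0,1]}(\lambda_N)|S(\lambda_N+i/N)|/N$ has bounded moments of every order. By H\"older's inequality, $\|\mathsf s_N\|_{5/4}\le CN$.

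The full sum
\[
\Xi=\sum_{i\le N}\mathsf s_i=\beta\sum_{i<j}\chi[\lambda_i,\lambda_j]+\sum_i\Big(\chi'(\lambda_i)-\frac{\beta N}2\lambda_i\chi(\lambda_i)\Big)
\]
satisfies $\E\Xi^2=-\E\sum_i\chi(\lambda_i)\partial_i\Xi\le CN^2$. Condition on the unordered spectrum, and compare sampling without replacement to sampling with replacement \cite[Theorem 4]{Ho}. The von Bahr--Esseen inequality \cite{vBE} then shows that $\Xi_Y=\sum_{i>N-k}\mathsf s_i$ satisfies
\[
\E|\Xi_Y|\le\frac kN\E|\Xi|+Ck^{4/5}\|\mathsf s_N\|_{5/4}\le CNk^{4/5}.
\]

Let $\mathsf D=\sum_{i>N-k}\chi(\lambda_i)\partial_i$ and $\Sigma=\mathsf DT$. Then $|\mathsf D\Sigma|\le Ck$, and $\Sigma/k$ tends in probability to a constant $2c>0$. Put $\Sigma_*=\max(\Sigma,ck)$. For smooth $\psi(X,t)$ with $|\psi|\le1$, integration by parts along $\mathsf D$ gives
\[
\Big|\E\Big[\frac{\Sigma}{\Sigma_*}\,\partial_t\psi(X,T)\Big]\Big|=\Big|\E\Big[\psi(X,T)\Big(\frac{\Xi_Y}{\Sigma_*}+\mathsf D\frac1{\Sigma_*}\Big)\Big]\Big|\le CNk^{-1/5}.
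\]
Apply this to the translates of $\psi$ in $t$ and integrate. Since $\E|\Sigma/\Sigma_*-1|\to0$, the lemma follows.
\end{proof}

For larger shifts we resample a bounded number of hidden eigenvalues. We choose them at places where $\phi$ is unusually low, by means of a weight which we now define.

Fix disjoint compact intervals $I_1,\dots,I_r\subset(-2,2)$ and let $I=\prod I_j$. Put $L=\lfloor\log(N/M)\rfloor$ and $\eta=e^{-L}$. For a function $\psi$ on the upper half-plane, write $\psi_t(y)=\psi(y+ie^{-t})$. Given $\tau_0,\tau\in[-\beta,\beta]$, $\delta>0$, and an integer $\ell\ge1$ which is fixed as $N\to\infty$, define
\begin{align*}
A_y\psi&=\tau_0\psi_\ell(y)+\tau\big(\psi_L(y)-\psi_\ell(y)\big),\\
b(y,\psi)&=\frac{e^{-A_y\psi}}{\mathcal Z(y)}\,1\Big\{\big|\psi_t(y)-\psi_\ell(y)+\tfrac\tau\beta(t-\ell)\big|\le\delta t\ \text{ for }t=\ell,\dots,L\Big\}.
\end{align*}
Here $\mathcal Z(y)=\E e^{-A_y\phi^0_\xi}$, so $\log\mathcal Z(y)=(\tau_0^2\ell+\tau^2(L-\ell))/2\beta+O(1)$. We call the constraint the \emph{tube}. For $\yy,\yy'\in I$, set $b(\yy,\psi)=\prod_jb(y_j,\psi)$ and
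\begin{align*}
F(\yy,\yy')&=\E_N\big[b(\yy,\phi)\,b(\yy',\phi)\big],\\
H(\yy,\yy')&=\prod_{i,j}|y_i-y_j'|^{-\beta}\ \E_{N+r}\big[b(\yy,\phi-W_{\yy'})\,b(\yy',\phi-W_\yy)\big].
\end{align*}
Let $t_j$ be the integer in $[0,L]$ closest to $-\log|y_j-y_j'|$, and put
\[
\Theta_{c_0,c}(t)=\exp\Big(\frac{c_0^2}\beta\min(t,\ell)+\frac{c^2}{2\beta}(t-\ell)_++|c|\delta t\Big).
\]

\begin{lem}\label{lem:weights}
{\rm(a)} With $C$ independent of $\ell$, we have $\E_Nb(\yy,\phi)\le C$ and $F\le C\prod_j\Theta_{\tau_0,\tau}(t_j)$. If $|y_j-y'_j|\ge\eta$ for all $j$, then $H\le C\prod_j\Theta_{\beta-\tau_0,\beta-\tau}(t_j)$. The bound on $F$ persists if $\E_N$ is replaced by $\E_n$, and all three persist if the tube is widened by $O(1)$.

{\rm(b)} As $N\to\infty$, the functions $\E_Nb(\yy,\phi)$, $F$ and $H$ converge to continuous functions, locally uniformly where all the points are distinct. Changing the width of the tube by $o(1)$ does not affect the limits.

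{\rm(c)} Write $\lim^*$ for the limit $N\to\infty$ followed by $\ell\to\infty$. Then $\lim^*\E_Nb(\yy,\phi)=1$ if $\tau_0=0$. For $r=1$, $y\ne y'$, and a cylinder function $\fF$,
\begin{gather*}
{\lim}^*F=|y-y'|^{-\tau_0^2/\beta},\qquad{\lim}^*H=|y-y'|^{-(\beta-\tau_0)^2/\beta},\\
{\lim}^*\,\E_N\big[b(y,\phi)\fF(\phi)\big]=\E\,\fF\big(\phi^0_\xi-\tau_0K(\cdot,y)\big).
\end{gather*}
\end{lem}

\begin{proof}
(a) By \eqref{eq:K} and Lemma \ref{lem:laplace}, we may compute exponential moments, up to bounded factors, in the following model. The processes $\phi_t(y_j)$ and $\phi_t(y_j')$ are Brownian motions of variance $1/\beta$ per unit time. They agree until time $t_j$ and have independent increments afterwards, and different $j$ are independent. Also $-W_{\yy'}(y_j+ie^{-t})=\min(t,t_j)+O(1)$.

The first bound follows by dropping the tubes. For the others, fix $j$ and put $t=t_j$. Let $\gamma$ equal $\tau_0$ on $[0,\ell)$ and $\tau$ on $[\ell,L]$. Without the tubes, index $j$ contributes $\exp(\int_0^t\gamma^2/\beta)$ to $F$, and
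\[
\exp\int_0^t(\beta-2\gamma+\gamma^2/\beta)=\exp\int_0^t(\beta-\gamma)^2/\beta
\]
to $H$. This suffices if $t\le\ell$. Otherwise keep the single constraint $|Q|\le\delta t$ for $y_j$ at time $t$. Under the exponential tilt, $Q$ has variance $(t-\ell)/\beta$ and mean $c(t-\ell)/\beta$, where $c=-\tau$ for $F$ and $c=\beta-\tau$ for $H$. Bound the indicator by $\exp(|c|\delta t-cQ)$. Its tilted expectation is $\exp(|c|\delta t-c^2(t-\ell)/2\beta)$, which gives the stated bounds.

(b), (c) Let the points converge to distinct limits as $N\to\infty$. Without the tubes, Lemma \ref{lem:laplace} shows that each expectation converges; the divergent variances cancel against the factors $\mathcal Z$. As $\ell\to\infty$, the covariance of $A_y\phi$ and $A_{y'}\phi$ tends to $\tau_0^2K(y,y')=-(\tau_0^2/\beta)\log|y-y'|$. Likewise $A_yW_{y'}\to\tau_0\log|y-y'|$ and $A_y\log|g|\to0$. These give the values in (c).

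Under the corresponding tilted law, Lemma \ref{lem:laplace} shows that $\phi$ converges in finite-dimensional distributions to a shifted Gaussian field. For a single point $y$, the shift tends to $-\tau_0K(\cdot,y)$ as $\ell\to\infty$. Because the points are separated, the quantity $Q$ constrained at time $t$ has tilted Laplace transform at most $Ce^{c^2t/2\beta}$ at $c=\pm\beta\delta$. So this constraint fails with tilted probability at most $Ce^{-\beta\delta^2t/2}$, with $C$ independent of $\ell$ and $N$. The bound is summable in $t$. Hence the tilted probability of the tubes converges as $N\to\infty$, and its limit tends to $1$ as $\ell\to\infty$. Finally, convergence along every convergent sequence of points implies local uniformity and continuity of the limit.
\end{proof}

We attach the weight to eigenvalues in two ways. For $\lambda\in\R^N$, $x\in\R^{N-r}$, $\yy\in I$, and $f$ supported in one $I_j$, put
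\[
\mu(f)=\frac1k\sum_{i>N-k}f(\lambda_i)\,b(\lambda_i,\phi_\lambda),\qquad
\nu_x(\yy)=\frac{p_N(x,\yy)}{p_{N-r}(x)}\,b(\yy,\phi_x+W_\yy).
\]
Cut each $I_j$ into \emph{cells} of length $\asymp\sqrt M/N$. Call a product of cells in $I\times I$ \emph{far} if $|y_j-y_j'|\ge\eta$ on it for every $j$. Off the far cells, $\min_j|y_j-y_j'|\le2\eta$. In the next lemma, an equality means an upper bound with the tubes widened by $o(1)$, and a lower bound with the tubes narrowed by $o(1)$.

\begin{lem}\label{lem:average}
Let $\Gamma_N\ge0$ be at most polynomially large, and let it vary by a factor $1+o(1)$ on each product of cells. Then
\begin{equation}\label{eq:far}
\E_{N-r}\iint_{\rm far}\nu_x(\yy)\nu_x(\yy')\Gamma_N\,d\yy\,d\yy'=(1+o(1))\iint_{\rm far}H\,\Gamma_N\,d\sigma^r\,d\sigma^r+o(1).
\end{equation}
In the same sense, in the $\PP_N$-expectation of a product of weights $b(\lambda_i,\phi)$ and bounded continuous factors, the marked eigenvalues $\lambda_i\in\bigcup I_j$ may be replaced by independent points of law $\sigma$. For all $\yy,\yy'\in I$,
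\begin{equation}\label{eq:near}
\E_{N-r}\,\nu_x(\yy)\nu_x(\yy')\le N^{o(1)}\prod_j\Theta_{\beta-\tau_0,\beta-\tau}(t_j).
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:regular}(b) and \eqref{eq:local} with $q=M^{1/10}$. Off an event of negligible probability, every cell $J$ has $\#J=(1+o(1))N\sigma(J)$, and each of $\phi_\ell,\dots,\phi_L$ oscillates by at most $M^{-1/4}$ on each cell. The exceptional event may be ignored, since $\sup_yb(y,\phi)\le N^C\exp(|\tau_0|\sup_y|\phi_\ell(y)|)$ has polynomially bounded moments.

By exchangeability, we may average over all choices of distinct marked eigenvalues. Off the exceptional event this average is a Riemann sum for $\sigma$, which proves the assertion about $\PP_N$. The same argument under $\PP_{N+r}$ proves \eqref{eq:far}, because
\[
\frac{p_N(x,\yy)\,p_N(x,\yy')}{p_{N-r}(x)}=\frac{Z_{N-r}Z_{N+r}}{Z_N^2}\ p_{N+r}(x,\yy,\yy')\prod_{i,j}|y_i-y_j'|^{-\beta},
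\]
and the ratio of partition functions tends to $1$ by \eqref{eq:insert}.

For \eqref{eq:near}, use \eqref{eq:insert} together with $\phi_x(y)\le\phi_x(y+i\eta)+\Omega(y)$ and $W_\yy(y_j+ie^{-t})=-t+O(1)$. These give
\[
\nu_x(\yy)\le N^{o(1)}e^{\beta\sum_j\Omega(y_j)}\,\tilde b(\yy,\phi_x),
\]
where $\tilde b$ is the weight with parameters $\tau_0-\beta$, $\tau-\beta$ and with the tube widened by $O(1)$. The normalizations match because $-\beta/2+\gamma-\gamma^2/2\beta=-(\beta-\gamma)^2/2\beta$. Now apply Lemmas \ref{lem:regular}(a) and \ref{lem:weights}(a).
\end{proof}

We now choose $\tau$ and $\delta$ under the hypotheses of Theorem \ref{thm:overlap}. If $\beta<2$, take $\tau=0$. If $\beta\ge2$, we may assume $a(\beta)<\kappa<1$, and we take
\[
\beta-\sqrt{2\beta}<\tau<\min\big(\beta,\sqrt{2\beta\kappa}\big).
\]
This is possible precisely because $\kappa>a(\beta)$. For small $\delta$, in both cases,
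\begin{equation}\label{eq:theta}
\theta:=\max\Big(\frac12,\frac{\tau^2}{2\beta},\frac{(\beta-\tau)^2}{2\beta}\Big)+\beta\delta<1,\qquad N^{\tau^2/2\beta+\tau\delta}=o(k).
\end{equation}
The diagonal terms of $\E_N\mu(f)^2$ are $O(\Theta_{\tau_0,\tau}(L)/k)=o(1)$. So for $f\ge0$ continuous on $I_j$, Lemma \ref{lem:average} gives, with $F$ taken for the single interval $I_j$,
\begin{equation}\label{eq:mu2}
\E_N\,\mu(f)^2=\iint f(y)f(y')F(y,y')\,d\sigma(y)\,d\sigma(y')+o(1).
\end{equation}

\begin{lem}\label{lem:smooth}
Under the hypotheses of Theorem \ref{thm:overlap}, $\omega_N(h_N)\to0$ whenever $h_N\to0$.
\end{lem}

\begin{proof}
Take $\tau_0=0$, an integer $r$ with $(r-1)(1-\theta)>1$, and intervals $I_j\subset(0,1)$. Let
\[
\Lambda=\prod_j\frac{\mu(1_{I_j})}{\sigma(I_j)}.
\]
Here $F(y,y')\le C|y-y'|^{-\theta}$ uniformly in $\ell$. By \eqref{eq:mu2}, Lemmas \ref{lem:weights} and \ref{lem:average}, and dominated convergence, each factor of $\Lambda$ tends to $1$ in $L^2$ under $\lim^*$, and $\lim^*\E_N\Lambda=1$. Since $\Lambda\ge0$, it follows that
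\begin{equation}\label{eq:Lambda}
\lim_{\ell\to\infty}\limsup_{N\to\infty}\E_N|\Lambda-1|=0.
\end{equation}
Fix $\ell$. By exchangeability of the hidden eigenvalues there is a bounded constant $c_k$ such that, for all bounded $\psi$,
\begin{equation}\label{eq:disintegrate}
\E_N[\Lambda\,\psi(X,T)]=c_k\,\E_{N-r}\int_I\psi\big(X,|x|^2+|\yy|^2\big)\,\nu_x(\yy)\,d\yy.
\end{equation}

Let $\eta'=\min(\eta,k^{1/10}/N)$, and let $\mathcal C$ be an independent standard Cauchy variable. By Lemma \ref{lem:micro}, the pairs $(X,T+\eta'\mathcal C)$ and $(X,T)$ are $o(1)$ apart in total variation under $\PP_N$. Let $\rho_x$ be the density obtained by pushing $\nu_x(\yy)d\yy$ forward under $\yy\mapsto|\yy|^2$ and convolving with the law of $\eta'\mathcal C$. By \eqref{eq:Lambda} and \eqref{eq:disintegrate}, it suffices to show that $\E_{N-r}\int|\rho_x(t+h_N)-\rho_x(t)|\,dt\to0$.

The expected mass of $\rho_x$ outside $[-1,r+1]$ is $o(1)$, so it is enough to prove the $L^2$ version. We have
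\[
\E_{N-r}\int|\rho_x(t+h_N)-\rho_x(t)|^2dt=2Q_N(0)-Q_N(h_N)-Q_N(-h_N),
\]
where, with $\Gamma$ the Cauchy density of scale $2\eta'$,
\[
Q_N(h)=\E_{N-r}\iint\nu_x(\yy)\nu_x(\yy')\,\Gamma\big(|\yy|^2-|\yy'|^2+h\big)\,d\yy\,d\yy'.
\]
We show that $Q_N(h_N)$ has the same limit for all sequences $h_N\to0$.

By Young's inequality, the $(r-1)$-fold convolution of $|u|^{-\theta}1_{|u|\le1}$ is bounded. In the variables $y_j^2-y_j'^2$ this gives, uniformly in $h$ and $N$,
\begin{equation}\label{eq:young}
\iint_{\min_j|y_j-y_j'|\le\eps}\ \prod_j|y_j-y_j'|^{-\theta}\ \Gamma\big(|\yy|^2-|\yy'|^2+h\big)\,d\yy\,d\yy'\le C\eps^{1-\theta}.
\end{equation}
Since $\Theta_{\beta,\beta-\tau}(t)\le C_\ell e^{\theta t}$, the cells that are not far contribute $N^{o(1)}\eta^{1-\theta}=o(1)$, by \eqref{eq:near}.

On the far cells we use \eqref{eq:far}. It applies directly if $\eta'=\eta$, which is the case for large $N$ when $\beta\ge2$. When $\beta<2$ we have $\tau_0=\tau=0$, so $b$ is an indicator, and we argue as follows. Subdivide the cells to length $\asymp\sqrt{\eta'/N}$. Then $\Gamma$ varies by a factor $1+o(1)$ on each product of cells. By Lemma \ref{lem:regular}(b), the relative errors in the counts $\#J$ tend to $0$ in every $L^q$. By H\"older's inequality, the resulting error in the proof of \eqref{eq:far} is at most
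\[
o(1)\iint_{\rm far}H^{1-1/q}\prod_j|y_j-y_j'|^{-\beta/q}\,\Gamma\ \le\ o(1)\iint\prod_j|y_j-y_j'|^{-\theta-\beta/q}\,\Gamma.
\]
For large fixed $q$, the bound \eqref{eq:young} holds with $\theta+\beta/q$ in place of $\theta$. So this error is $o(1)$, and \eqref{eq:far} remains valid.

On the right side of \eqref{eq:far}, the region $\min_j|y_j-y_j'|\le\eps$ contributes $O(\eps^{1-\theta})$, by Lemma \ref{lem:weights}(a) and \eqref{eq:young}. On the complement, $H$ converges uniformly to a continuous function $H_\infty$. The partial derivatives of $|\yy|^2-|\yy'|^2$ do not vanish on $I\times I$. Hence
\[
Q_N(h_N)\to\iint H_\infty(\yy,\yy')\,\delta_0\big(|\yy|^2-|\yy'|^2\big)\,d\sigma^r\,d\sigma^r<\infty,
\]
where $\delta_0$ is the Dirac mass. This limit does not depend on the sequence $h_N$.
\end{proof}

Apply Lemma \ref{lem:reduce}(b) with $\eps=1/2$. Since $\Ga=\E_N\Sp_T$, we obtain
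\[
d_\beta(N,k)\le1-\tfrac12\PP_N(|T-N|\le h)
\]
for large $N$. The probability is bounded below, which proves Theorem \ref{thm:overlap}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:merge}}\label{sec:merge}

Suppose first that $k$ is bounded along a subsequence. In the spherical ensemble $|X|^2\le N$. In the Gaussian ensemble, $\PP_N(|X|^2>N)\ge\PP_N(T>N+9k)-o(1)$, which is bounded below. So $d_\beta(N,k)\not\to0$.

For the other assertions we have $\alpha\le1$, and the conclusion of Lemma \ref{lem:smooth} holds. It remains to show that $X$ is asymptotically independent of $T$ in the weak sense. We do this by showing that any limit of functions of $X$ is unchanged when an eigenvalue is removed, and that only constants have this property.

For $y=2\cos\vartheta$ with $0<\vartheta<\pi$, put $v=v(y)=\Re V(e^{i\vartheta})$. For a complex square-summable sequence $c$, put $\ee(c)=\exp(c\cdot\xi-c\cdot c/2)$, so that $\E\,\ee(c)\overline{\ee(c')}=e^{c\cdot\bar c'}$.

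The vector $v$ is not square-summable. However, for $\vartheta,\vartheta'$ in a compact subset of $(0,\pi)$, the partial sums of $v(y)\cdot v(y')=-\frac12\log|y-y'|$ are at most $-\frac12\log|y-y'|+C$. Let $f$ be bounded with compact support in $(0,\pi)$, and let $c(\vartheta)$ have uniformly exponentially decaying entries. Truncating the sequences in $\int f\,\ee(c\pm\alpha v)\,d\vartheta$ then gives an $L^2$-bounded martingale, and we define the integral as its limit. For bounded Borel $\Psi$,
\begin{equation}\label{eq:shift}
\E\Big[\Psi(\xi)\int f\,\ee(c\pm\alpha v)\,d\vartheta\Big]=\int f\,\E\big[\Psi(\xi\pm\alpha v)\,\ee(c)\big]\,d\vartheta.
\end{equation}
Indeed, both sides are finite measures in $\Psi$, and by the Cameron--Martin formula they agree on functions of finitely many coordinates.

\begin{lem}\label{lem:liouville}
Let $0<\alpha\le1$, and let $\Phi,\Phi_1$ be bounded real Borel functions such that
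\begin{equation}\label{eq:invariant}
\Phi(\xi+\alpha v(y))=\Phi_1(\xi-\alpha v(y))\qquad\text{for almost every }(y,\xi).
\end{equation}
Then $\Phi(\xi)$ is almost surely constant.
\end{lem}

\begin{proof}
The idea, familiar from bosonization, is to add an imaginary part that makes the shift holomorphic. Fix a real, finitely supported $c$. The functions
\[
U(\zeta)=\E[\Phi\,\ee(c+\alpha V(\zeta))],\qquad U_1(\zeta)=\E[\Phi_1\,\ee(c-\alpha V(\zeta))]
\]
are holomorphic in the unit disc. Both are bounded by a constant times
\begin{equation}\label{eq:growth}
\exp\big(\tfrac{\alpha^2}2|\Im V(\zeta)|^2\big)=\Big(\frac{|1-\zeta^2|}{1-|\zeta|^2}\Big)^{\alpha^2/4}.
\end{equation}
For $f\in C_c^\infty(0,\pi)$ and $0<\rho<1$, set
\[
P^\pm_\rho=\int f\,\ee\big(c\pm\alpha v+i\alpha\Im V(\rho e^{i\vartheta})\big)\,d\vartheta,\qquad
\tilde P^\pm_\rho=\int f\,\ee\big(c\pm\alpha V(\rho e^{\pm i\vartheta})\big)\,d\vartheta.
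\]
By \eqref{eq:shift} and \eqref{eq:invariant}, $\E[\Phi P_\rho^+]=\E[\Phi_1P_\rho^-]$.

We claim that all four families are bounded in $L^2$ as $\rho\to1$. Each squared norm is the double integral of a uniformly Lipschitz function of $(\vartheta,\vartheta')$ times a kernel $\mathsf k(\pm u)$, where $u=\vartheta-\vartheta'$. For $P^\pm_\rho$ and $\tilde P_\rho^\pm$ respectively, the kernels are
\[
|1-e^{iu}|^{-\alpha^2/2}\,|1-\rho^2e^{iu}|^{-\alpha^2/2}\,e^{-i\alpha^2\arg(1-\rho e^{iu})}\qquad\text{and}\qquad(1-\rho^2e^{iu})^{-\alpha^2}.
\]
In both cases $|u\,\mathsf k(u)|\le C$ and $\Im\mathsf k$ is odd, so it is enough to bound $\int_{-\pi}^\pi|\Re\mathsf k|$. This is immediate for $\alpha<1$. For $\alpha=1$, put $\eps=1-\rho$ and use $\cos\arg(1-\rho e^{iu})\le C(\eps/(\eps+|u|)+|u|)$, and likewise with $\rho^2$. Then
\[
|\Re\mathsf k(u)|\le C+C\eps|u|^{-1/2}(\eps+|u|)^{-3/2},
\]
which has bounded integral. This proves the claim.

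For real, finitely supported $c'$, we have $\E[(P^\pm_\rho-\tilde P_\rho^\pm)\ee(c')]\to0$ as $\rho\to1$. These $\ee(c')$ span a dense subspace of $L^2$, so $P^\pm_\rho-\tilde P^\pm_\rho\to0$ weakly. Therefore
\[
\int f(\vartheta)\big(U(\rho e^{i\vartheta})-U_1(\rho e^{-i\vartheta})\big)\,d\vartheta\to0.
\]
Thus $U(\zeta)$ and $U_1(1/\zeta)$ have the same distributional boundary values on the open upper semicircle. By conjugation the same holds on the lower one. They therefore continue each other \cite[\S3.1]{Hor} to a holomorphic function on the Riemann sphere minus $\{\pm1\}$. By \eqref{eq:growth} this function is square integrable near $\pm1$, so both singularities are removable. Hence $U$ is constant.

It follows that $E(c)=\E[\Phi\,\ee(c)]$ satisfies $E(c+\alpha V(\zeta))=E(c)$ for all $\zeta\in(-1,1)$. By continuity this holds for all real square-summable $c$. Differentiating in $\zeta$ gives $\nabla E\cdot V'(\zeta)=0$ everywhere. The vectors $V'(\zeta)$ span a dense subspace, so $E$ is constant, and hence so is $\Phi$.
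\end{proof}

Let $\varphi_N(X)$ be any functions with values in $[0,1]$. Pass to a subsequence along which $(\varphi_N,\phi,T-N)$ converges in law under $\PP_N$, and $(\varphi_N,\phi)$ converges in law under $\PP_{N-1}$. In both cases $X$ denotes the first $N-k$ coordinates. The limiting fields are $\phi^0_\xi$ and $\phi^{-1}_\xi$, and each determines $\xi$. Let $\Phi(\xi)$ and $\Phi_1(\xi)$ be the conditional expectations, given $\xi$, of the two limits of $\varphi_N$. We show that they satisfy \eqref{eq:invariant}.

Use the weights of \S\ref{sec:overlap} with $r=1$, any compact interval $I\subset(-2,2)$, $\tau_0=\beta/2$, and $\tau,\delta$ as in \eqref{eq:theta}. For $f$ continuous on $I$, put
\[
\nu(f)=\int_If(y)\nu_x(y)\,dy,\qquad \mathcal M_\pm(f)=\int_If\,\ee(\pm\alpha v)\,d\sigma.
\]
Suppose $f\ge0$. Since $\beta/4\le1/2$, both bounds on $F$ and $H$ in Lemma \ref{lem:weights}(a) are $O(|y-y'|^{-\theta})$, uniformly in $\ell$. So \eqref{eq:far}, \eqref{eq:near}, \eqref{eq:mu2} and Lemma \ref{lem:weights}(c) give
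\[
{\lim}^*\,\E_N\mu(f)^2={\lim}^*\,\E_{N-1}\nu(f)^2=\iint\frac{f(y)f(y')}{|y-y'|^{\beta/4}}\,d\sigma\,d\sigma=\E\,\mathcal M_\pm(f)^2.
\]
By the definition of $K$ and by \eqref{eq:K},
\begin{equation}\label{eq:remove}
\phi^0_\xi-\tfrac\beta2K(\cdot,y)=\phi^0_{\xi+\alpha v(y)},\qquad \phi^0_{\xi+\alpha v(y)}-W_y=\phi^{-1}_{\xi-\alpha v(y)}.
\end{equation}
For a cylinder function $\fF$, Lemmas \ref{lem:weights}(c) and \ref{lem:average} and \eqref{eq:shift} therefore give
\begin{align*}
{\lim}^*\,\E_N[\mu(f)\fF(\phi)]&=\E[\mathcal M_+(f)\fF(\phi_\xi^0)],\\
{\lim}^*\,\E_{N-1}[\nu(f)\fF(\phi)]&={\lim}^*\,\E_N[f(\lambda_N)b(\lambda_N,\phi)\fF(\phi-W_{\lambda_N})]=\E[\mathcal M_-(f)\fF(\phi_\xi^{-1})].
\end{align*}
Expanding the square, we obtain
\[
{\lim}^*\,\E_N\big(\mu(f)-\fF(\phi)\big)^2=\E\big(\mathcal M_+(f)-\fF(\phi^0_\xi)\big)^2.
\]
The right side can be made arbitrarily small by the choice of $\fF$. The same holds for $\nu$ and $\mathcal M_-$. So in expectations against $\varphi_N$ times a cylinder function, we may replace $\mu(f)$ and $\nu(f)$ by $\mathcal M_+(f)$ and $\mathcal M_-(f)$ in the limit. By linearity this extends to complex $f$.

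Now take $\fF(\phi)=\exp(i\sum_pc_p\phi(z_p))$ with real $c_p$, and let $\tilde f(y)=f(y)\fF(W_y)$. Since $\varphi_N$ does not depend on the hidden eigenvalues, we have the exact identity
\[
\E_N[\varphi_N\,\fF(\phi)\,\mu(f)]=\E_{N-1}[\varphi_N\,\fF(\phi)\,\nu(\tilde f)].
\]
Pass to the limit, and apply \eqref{eq:shift} and \eqref{eq:remove}. This gives
\[
\int_If(y)\,\E\Big[\big(\Phi(\xi+\alpha v)-\Phi_1(\xi-\alpha v)\big)\,\fF\big(\phi^0_{\xi+\alpha v}\big)\Big]d\sigma(y)=0
\]
for all such $f$ and $\fF$. The pair $(y,\phi^0_{\xi+\alpha v(y)})$ determines $(y,\xi)$, and $I$ is arbitrary. So \eqref{eq:invariant} holds, and $\Phi$ is constant by Lemma \ref{lem:liouville}.

The limit of $T-N$ is a function of $\xi$ with a continuous law. Every subsequence has a further subsequence as above, so for each $h>0$,
\[
\E_N\big[\varphi_N\ \big|\ |T-N|\le h\big]-\E_N\varphi_N\to0.
\]
Given $\eps>0$, choose $h$ by Lemmas \ref{lem:smooth} and \ref{lem:reduce}(b). For large $N$, the conditional expectation is then within $\eps$ of $\int\varphi_N\,d\Sp_N$. Taking $\varphi_N$ to be the indicator of a set that attains $d_\beta(N,k)$ gives $\limsup d_\beta(N,k)\le\eps$. This proves Theorem \ref{thm:merge}. \hfill$\Box$

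\section{The Remaining Ranges}\label{sec:open}

Three questions are left open. For the SUE, our theorems place the transition between bounded $k$ and every power of $N$, but do not determine its order. For the SSE above the threshold, we prove that $d_4(N,k)$ stays away from $1$, but not that it tends to $0$; the $L^2$ bound in Lemma \ref{lem:liouville} needs $\beta\le2$. Finally, for $9/2<\beta<8$, Theorem \ref{thm:overlap} shows that $a(\beta)$ is an upper bound for the critical exponent. We expect equality, but the use of H\"older's inequality in \S\ref{sec:detect} is no longer sharp in that range.

\begin{thebibliography}{ACMV}

\bibitem[ACMV]{ACMV} G. Akemann, G. M. Cicuta, L. Molinari and G. Vernizzi, \emph{Non-universality of compact support probability distributions in random matrix theory}, arXiv:cond-mat/9904446.

\bibitem[AGZ]{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

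\bibitem[vBE]{vBE} B. von Bahr and C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist. \textbf{36} (1965).

\bibitem[Be]{Be} N. Berestycki, \emph{An elementary approach to Gaussian multiplicative chaos}, Electron. Commun. Probab. \textbf{22} (2017).

\bibitem[BP]{BP} O. Bohigas and M. P. Pato, \emph{Missing levels in correlated spectra}, arXiv:nucl-th/0403006.

\bibitem[BLZ]{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, \emph{Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices}, arXiv:2312.13335.

\bibitem[BMP]{BMP} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. \textbf{390} (2022); arXiv:2103.06841.

\bibitem[CN]{CN} R. Chhaibi and J. Najnudel, \emph{Rigidity of the Sine$_\beta$ process}, Electron. Commun. Probab. \textbf{23} (2018).

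\bibitem[DC]{DC} R. Delannay and G. Le Ca\"er, \emph{Exact densities of states of fixed trace ensembles of random matrices}, J. Phys. A \textbf{33} (2000).

\bibitem[DF]{DF} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987).

\bibitem[GS]{GS} C. Garban and A. Sep\'ulveda, \emph{Statistical reconstruction of the GFF and KT transition}, J. Eur. Math. Soc. \textbf{26} (2024).

\bibitem[GG]{GG} F. G\"otze and M. Gordin, \emph{Limit correlation functions for fixed trace random matrix ensembles}, Comm. Math. Phys. \textbf{281} (2008); arXiv:math/0610149.

\bibitem[Ho]{Ho} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963).

\bibitem[H\"o]{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, second edition, Springer, 1990.

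\bibitem[Jo]{Jo} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. \textbf{91} (1998).

\bibitem[KM]{KM} G. S. Kopp and S. J. Miller, \emph{Spherical matrix ensembles}, arXiv:1501.01848.

\bibitem[La]{La} G. Lambert, \emph{Incomplete determinantal processes: from random matrix to Poisson statistics}, arXiv:1612.00806.

\bibitem[LOS]{LOS} G. Lambert, D. Ostrovsky and N. Simm, \emph{Subcritical multiplicative chaos for regularized counting statistics from random matrix theory}, Comm. Math. Phys. \textbf{360} (2018).

\bibitem[LZ]{LZ} D.-Z. Liu and D.-S. Zhou, \emph{Some universal properties for restricted trace Gaussian orthogonal, unitary and symplectic ensembles}, arXiv:0905.4932.

\bibitem[Me]{Me} M. L. Mehta, \emph{Random Matrices}, third edition, Elsevier, 2004.

\bibitem[PS]{PS} Y. Peres and A. Sly, \emph{Rigidity and tolerance for perturbed lattices}, arXiv:1409.4490.

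\bibitem[Ro]{Ro} N. Rosenzweig, \emph{Statistical mechanics of equally likely quantum systems}, in Statistical Physics (Brandeis Summer Institute, 1962, Vol. 3), Benjamin, 1963.

\bibitem[Sh]{Sh} A. Shamov, \emph{On Gaussian multiplicative chaos}, J. Funct. Anal. \textbf{270} (2016).

\end{thebibliography}

\end{document}
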